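# NOWHERE SINGLE-DIRECTIONAL QUASIMONOTONE MAPS AND VARIATIONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [4], Aussel, García and Hadjisavvas proved that a quasimonotone map with the Aubin property around a point $(y,y^*)$ of its graph, $y^*\neq0$, is single-directional near $y$. For monotone maps on an Asplund space, Kenderov's theorem dispenses with the Aubin property at the price of a meagre exceptional set. We show that this improvement is impossible for quasimonotone maps: every nonseparable reflexive space, Hilbert spaces included, carries a maximal quasimonotone map all of whose values are infinite-dimensional convex cones. Among weakly compactly generated spaces, and among all Banach spaces if $2^{\aleph_0}<\aleph_\omega$, the quasimonotone version of Kenderov's theorem holds exactly in the separable ones. By contrast, on any Asplund space, pseudomonotone maps, semistrictly quasimonotone maps and adjusted normal operators of quasiconvex functions are generically single-directional, without any continuity assumption. We draw consequences for the openness of solution maps of variational systems.

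**Key words.** Single-directional property, Quasimonotone map, Aubin property, Kenderov's theorem, Normal operator, Nonseparable Banach space, Variational systems.

**AMS subject classifications.** 47H05, 49J53, 46B26

## 1. Introduction.

Let $T:Y\to2^{Y^*}$ be a monotone map on a Banach space $Y$. Two kinds of theorems force $T$ to be single-valued. Those of the first kind assume some regularity, such as lower semicontinuity [14] or the Aubin property [8]. Those of the second kind assume none, but allow an exceptional set. They begin with Zarantonello [20] in separable spaces. Their best known form is due to Kenderov [15]: if $Y$ is an Asplund space, separable or not, then $T$ is multivalued only on a meagre set.

For quasimonotone maps, the appropriate conclusion is that $T(y)$ lies in a half-line. Aussel, García and Hadjisavvas [4] obtained this *single-directional property* from the Aubin property, and deduced that certain solution maps are not metrically regular. Counterparts of Kenderov's results were then studied by Aussel and Eberhard [2] and by Aussel and Fabian [3]. In particular, [2] gives sufficient conditions for a quasimonotone map on an Asplund space to be single-directional on a dense $G_\delta$ set, within a class of maps modelled on the convex-valued upper semicontinuous ones. The monotone theory suggests that quasimonotonicity alone should suffice.

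It does not suffice, even in a Hilbert space. For $y\in\ell^2(\omega_1)$, let $\sigma(y)<\omega_1$ be the least ordinal such that $y$ is supported in $[0,\sigma(y)[$. Let $T(y)$ consist of all vectors vanishing on $[0,\sigma(y)[$. If $\sigma(x)\le\sigma(y)$, then $T(y)$ is orthogonal to $y-x$, so $T$ is quasimonotone. Yet each $T(y)$ is an infinite-dimensional subspace.

The purpose of this paper is to determine the extent of this phenomenon, which to our knowledge has not been described before. In Section 3 we construct a *maximal* quasimonotone map that is nowhere single-directional, on any space covered by a chain of proper closed subspaces. Such spaces include every nonseparable reflexive space. They include every nonseparable Banach space if $2^{\aleph_0}<\aleph_\omega$, for instance under the continuum hypothesis. For these spaces we thus obtain a characterization of separability (Corollary 4.3). We do not know whether the cardinal assumption can be removed.

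In Section 4 we show that, on an Asplund space, no counterexample can be pseudomonotone or semistrictly quasimonotone. Section 5 deals with normal operators of nested convex sets. On an Asplund space, these provide a counterexample exactly when a covering chain of subspaces exists, and the adjusted normal operator of a quasiconvex function never does. Section 6 returns to the variational systems of [4].

The positive results use the classical method of minimal uscos [11, 17] together with the separation argument of [4, Prop. 3.2]. We claim no novelty for the cases already covered by [2, 3]; our point is that no assumption on the continuity, the values or the domain of $T$ is needed. Two familiar ideas lie behind the construction: maximal nests of subspaces [18], and the use of $\omega_1$ to produce preferences without a utility function [10]. For the maximality of normal cone operators of quasiconvex functions, see [7].

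## 2. Definitions and basic properties.

Throughout, $Y$ is a real Banach space, $\operatorname{dens}Y$ is the least cardinality of a dense subset, and $\mathfrak c=2^{\aleph_0}$. Open and closed balls are written $B(y,r)$ and $\overline B(y,r)$, and $B_{Y^*}$ is the closed dual unit ball. For $A\subset Y$, we denote by $A^\perp$ its annihilator and put
$$N(A,y)=\{y^*\in Y^*:\langle y^*,u-y\rangle\le0\ \ \forall u\in A\}.$$

A map $T:Y\to2^{Y^*}$ is called

- *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$, for all $(x,x^*),(y,y^*)\in\operatorname{Gr}T$;
- *maximal quasimonotone* if, in addition, no quasimonotone map has a strictly larger graph;
- *pseudomonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle>0$, for all such pairs;
- *semistrictly quasimonotone* [6] if it is quasimonotone and, whenever $(x,x^*)\in\operatorname{Gr}T$, $y\in\operatorname{Dom}T$ and $\langle x^*,y-x\rangle>0$, there are $z\in\,]\frac{x+y}2,y[$ and $z^*\in T(z)$ with $\langle z^*,y-x\rangle>0$;
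- *cyclically quasimonotone* if $\min_i\langle y_i^*,y_{i+1}-y_i\rangle\le0$ for all $(y_1,y_1^*),\dots,(y_n,y_n^*)\in\operatorname{Gr}T$, where $y_{n+1}=y_1$.

Put $\widehat T(y)=\{y^*/\|y^*\|:y^*\in T(y)\setminus\{0\}\}$. The map $T$ is *single-directional* at $y\in\operatorname{Dom}T$, in the sense of [4], exactly when $\widehat T(y)$ has at most one element. We shall use the sets
$$M(T)=\{y:\widehat T(y)\text{ has at least two elements}\},$$
$$D(T)=\Big\{y:\widehat T(y)\ne\emptyset\ \text{ and }\ \inf_{r>0}\operatorname{diam}\widehat T(B(y,r))>0\Big\}.$$
Thus $D(T)$ is the set where the direction of $T$ is not norm continuous, and $M(T)\subset D(T)$. We call $T$ *generically single-directional* if $M(T)$ is meagre, and *nowhere single-directional* if $M(T)=Y$.

A *nested family* is a family $(C_y)$ of closed convex sets, indexed by a subset of $Y$ and totally ordered by inclusion, with $y\in C_y$. Its *normal operator* is $y\mapsto N(C_y,y)$, with empty values off the index set. This operator is cyclically quasimonotone, as one sees by selecting in a cycle the point with the largest set $C_{y_i}$.

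An *usco* will mean a norm-to-weak$^*$ upper semicontinuous map with nonempty weak$^*$ compact values in $Y^*$. We rely on three known facts.

**(F1)** *If every point of $A\subset Y$ lies in the closure of an open set $U$ such that $A\cap U$ is meagre, then $A$ is meagre.* Indeed, let $O$ be the union of all such $U$. Then $A\cap O$ is meagre by the Banach category theorem [16, Ch. 16], and $A\setminus O\subset\operatorname{bd}O$ is nowhere dense.

**(F2)** (See [11, 17].) A map into $B_{Y^*}$ with nonempty values and norm $\times$ weak$^*$ closed graph is an usco. Every usco contains a minimal one. The space $Y$ belongs to *Stegall's class* if every minimal usco from a Baire space into $(Y^*,w^*)$ is single-valued on a residual set. This class contains the Asplund spaces and the weakly compactly generated spaces, hence all separable and all reflexive spaces. If $Y$ is Asplund, such a minimal usco is moreover norm upper semicontinuous on a residual set.

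**(F3)** (Juhász and Szentmiklóssy [13].) A compact Hausdorff space either contains a convergent one-to-one sequence of length $\omega_1$, or is countably tight. The latter means that each point in the closure of a set lies in the closure of a countable subset of it.

**Lemma 2.1.** *Let $K\subset Y^*$ be nonempty, convex and weak$^*$ compact, with $0\notin K$, and let $z^*\notin\mathbb R_+K$. Then there is $v\in Y$ such that $\langle z^*,v\rangle>0>\langle q,v\rangle$ for all $q\in K$.*

*Proof.* The set $\operatorname{conv}(K\cup\{-z^*\})$ is weak$^*$ compact and does not contain $0$. Separate it strictly from $0$. □

**Definition 2.2.** *The space $Y$ is* chained *if it is the union of a family of proper closed subspaces that is totally ordered by inclusion.*

The next lemma adapts the argument used for compact spaces with a small diagonal in [13]. See [12] for the closely related problem of covering a space by hyperplanes.

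**Lemma 2.3.** *A nonseparable Banach space $Y$ is chained in each of the following cases:*

*a) $\operatorname{dens}Y$ has uncountable cofinality;*

*b) $Y$ is weakly compactly generated;*

*c) $\operatorname{dens}Y\ge\mathfrak c$.*

*In particular, if $\mathfrak c<\aleph_\omega$, every nonseparable Banach space is chained.*

*Proof.* In case *a)*, let $\kappa=\operatorname{dens}Y$ and let $(y_\alpha)_{\alpha<\kappa}$ be dense. The closed spans of the sets $\{y_\beta:\beta<\alpha\}$ have density less than $\kappa$, so they are proper. They cover $Y$, because every countable subset of $\kappa$ is bounded.

Since $\mathfrak c$ has uncountable cofinality, we may assume $\operatorname{dens}Y>\mathfrak c$ in case *c)*. Put $\mu=\aleph_0$ in case *b)* and $\mu=\mathfrak c$ in case *c)*, so that $\mu<\operatorname{dens}Y$.

It suffices to find nonzero functionals $(f_\alpha)_{\alpha<\omega_1}$ converging weak$^*$ to $0$. Indeed, a real $\omega_1$-sequence that tends to $0$ is eventually $0$, so the subspaces $\bigcap_{\beta\ge\alpha}\ker f_\beta$ then cover $Y$. If $(B_{Y^*},w^*)$ contains a convergent one-to-one $\omega_1$-sequence, we subtract its limit and discard at most one term. By (F3), we may therefore assume that $B_{Y^*}$ is countably tight.

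Let $A\subset B_{Y^*}$ be countable, with weak$^*$ closure $F$. Then $C(F)$ has density at most $\mu$. In case *c)*, this is because a continuous function on $F$ is determined by its values on $A$. In case *b)*, $F$ is a separable Eberlein compact [1], hence metrizable. Choose a set $Z(A)\subset Y$ of cardinality at most $\mu$ whose restrictions to $F$ are uniformly dense among the restrictions of all elements of $Y$. Then the only possible element of $F$ vanishing on $Z(A)$ is $0$.

Since $\mu<\operatorname{dens}Y$, we can choose recursively norm-one functionals $f_\alpha$, $\alpha<\omega_1$, such that
$$f_\alpha\text{ vanishes on }\bigcup_{\beta\le\alpha}Z(A_\beta),\qquad\text{where }A_\beta=\{f_\gamma:\gamma<\beta\}.$$
Let $f$ be a weak$^*$ cluster point of the net $(f_\alpha)$. It vanishes on every $Z(A_\beta)$. By countable tightness, it lies in the closure of some $A_\beta$. Hence $f=0$, and by compactness the net converges to $0$.

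Finally, if $\mathfrak c<\aleph_\omega$, every uncountable cardinal below $\mathfrak c$ is regular, so *a)* or *c)* applies. □

## 3. Nowhere single-directional multivalued maps.

We now give the main construction.

**Theorem 3.1.** *Let $Y$ be chained, for example nonseparable and reflexive. Then there is a map $T:Y\to2^{Y^*}$ such that*

*i) $T$ is the normal operator of a nested family indexed by $Y$; in particular, it is cyclically quasimonotone and its values are weak$^*$ closed convex cones;*

*ii) every $T(y)$ contains an infinite-dimensional subspace, so $T$ is nowhere single-directional;*

*iii) $T$ is maximal quasimonotone;*

*iv) $y\mapsto T(y)\cap B_{Y^*}$ is an usco.*

*Proof.* Let $\mathcal N_0$ be a chain of proper closed subspaces covering $Y$. Extend it to a maximal chain $\mathcal N$ of closed subspaces; note that $\{0\}\in\mathcal N$. For $y\in Y$, let $L_y$ be the closed span of the members of $\mathcal N$ that do not contain $y$, with $L_0=\{0\}$. For $V\in\mathcal N$ we have
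$$y\notin V\ \Rightarrow\ V\subset L_y,\qquad\qquad y\in V\ \Rightarrow\ L_y+\mathbb Ry\subset V.\tag{3.1}$$
Thus the closed subspace $L_y+\mathbb Ry$ is comparable with every member of $\mathcal N$, and by maximality it belongs to $\mathcal N$. Define
$$C_y=L_y+[-y,y],\qquad T(y)=N(C_y,y)=\{y^*\in L_y^\perp:\langle y^*,y\rangle\ge0\}.\tag{3.2}$$

*i)* Each $C_y$ is closed and convex and contains $y$. Let $x,y\in Y$. If some $V\in\mathcal N$ contains $x$ but not $y$, then $C_x\subset V\subset C_y$ by (3.1). The symmetric case is the same.

Otherwise, $x$ and $y$ lie in the same members of $\mathcal N$. Then $L_x=L_y$, and $y$ lies in the member $L_x+\mathbb Rx$. Writing $y\in L_x+tx$, we get $C_y=L_x+[-tx,tx]$, which is comparable with $C_x$. So the family is nested.

*ii)* Choose $V\in\mathcal N_0$ containing $y$. By (3.1) and (3.2), $V^\perp\subset T(y)$. The chain $\mathcal N_0$ has no largest member, so $V$ has infinite codimension.

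*iii)* It is enough to prove that $y^*\in T(y)$ whenever
$$\langle x^*,y-x\rangle>0\ \Rightarrow\ \langle y^*,y-x\rangle\ge0\qquad\forall(x,x^*)\in\operatorname{Gr}T.\tag{3.3}$$
Since $T(0)=Y^*$, we may assume $y\ne0$. Let $V\in\mathcal N$ be any member with $y\notin V$; there is at least one, namely $\{0\}$. Choose $x^*\in V^\perp$ with $\langle x^*,y\rangle=1$. For every $x\in V$ we have $x^*\in T(x)$ and $\langle x^*,y-x\rangle=1$. Hence (3.3) gives
$$\langle y^*,x\rangle\le\langle y^*,y\rangle\qquad\forall x\in V.$$
As $V$ is a subspace, $y^*\in V^\perp$ and $\langle y^*,y\rangle\ge0$. This holds for all such $V$, so $y^*\in T(y)$.

*iv)* Let $(y_i,y_i^*)$ be a net in $\operatorname{Gr}T$ with $\|y_i^*\|\le1$, $y_i\to y$ in norm and $y_i^*\to y^*$ weak$^*$. Suppose $(x,x^*)\in\operatorname{Gr}T$ and $\langle x^*,y-x\rangle>0$. Then eventually $\langle x^*,y_i-x\rangle>0$, so $\langle y_i^*,y_i-x\rangle\ge0$. Passing to the limit gives (3.3), whence $y^*\in T(y)$. Now apply (F2). □

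**Remark 3.2.** a) The map $T_0(y)=\{0\}\cup\widehat T(y)$ is quasimonotone and nowhere single-directional. It has the Aubin property around $(y,0)$ for *every* $y$, because $T_0(u)\cap B(0,\frac12)=\{0\}\subset T_0(u')$ for all $u,u'$. In [4, Remark 3.3 c)], dropping the assumption $y^*\neq0$ makes the conclusion fail at one point. Here it fails at every point.

b) The presence of $0$ in the values is not the cause of the failure. Choose in each $T(y)$ a segment with linearly independent endpoints. This gives a quasimonotone, nowhere single-directional map whose values are compact, convex and do not contain $0$.

c) One can also have an usco whose values are triangles. Enumerate the Hilbert space $\ell^2(\mathfrak c)$ as $(y_\alpha)_{\alpha<\mathfrak c}$, without repetitions. At step $\alpha$, choose two distinct coordinates $i_\alpha,j_\alpha$ that have not been used and lie outside the supports of all $y_\beta$, $\beta\le\alpha$. Put $T_1(y_\alpha)=\operatorname{conv}\{0,e_{i_\alpha},e_{j_\alpha}\}$. For $\beta\le\alpha$, this triangle is orthogonal to $y_\alpha-y_\beta$, so $T_1$ is quasimonotone. It is an usco, because every weak neighbourhood of $0$ contains all but finitely many of the triangles.

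## 4. Generic single-directional property of multivalued maps.

The results of this section and the next are proved under the following assumption.

**(H)** *Either $Y$ belongs to Stegall's class and $\Sigma(T)=M(T)$, or $Y$ is Asplund and $\Sigma(T)=D(T)$.*

In both cases, $\widehat T(y)\neq\emptyset$ for $y\in\Sigma(T)$. For $c\in Y$, put
$$Q(c)=\{y\in Y:\langle y^*,y-c\rangle>0\text{ for some }y^*\in T(y)\}.$$
The following proposition is the part of Kenderov's theorem that survives for all quasimonotone maps.

**Proposition 4.1.** *Assume (H) and let $T$ be quasimonotone. Then $\Sigma(T)\cap Q(c)$ is meagre for every $c\in Y$.*

*Proof.* The set $Q(c)$ is the union over $k\in\mathbb N$ of the sets
$$A_k=\{y:\langle a,y-c\rangle\ge1/k\text{ for some }a\in\widehat T(y)\}.$$
Fix $k$, choose such an element $a(y)$ for each $y\in A_k$, and let $U=\operatorname{int}\operatorname{cl}A_k$. Since $A_k\setminus U$ is nowhere dense, it suffices to show that $\Sigma(T)\cap U$ is meagre.

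For $y\in U$, let
$$\Phi(y)=\bigcap_{r>0}\ \overline{a\big(A_k\cap B(y,r)\big)}^{\,w^*}.$$
By (F2), $\Phi$ is an usco on $U$. Each $q\in\Phi(y)$ is the weak$^*$ limit of a bounded net $a(y_i)$ with $y_i\to y$. Therefore $\langle q,y-c\rangle\ge1/k$, and in particular $q\ne0$. Passing to the limit in the definition of quasimonotonicity also gives
$$(z,z^*)\in\operatorname{Gr}T,\quad\langle z^*,y-z\rangle>0\quad\Rightarrow\quad\langle q,y-z\rangle\ge0\quad\forall q\in\Phi(y).\tag{4.1}$$
Let $\Psi\subset\Phi$ be a minimal usco.

Suppose first that $Y$ belongs to Stegall's class. For $y$ in a residual subset of $U$, we have $\Psi(y)=\{p\}$ with $p\neq0$. If some $z^*\in T(y)$ were outside $\mathbb R_+\{p\}$, Lemma 2.1 would give $v$ with $\langle z^*,v\rangle>0>\langle p,v\rangle$. By upper semicontinuity, $\langle q,v\rangle<0$ for all $q\in\Psi(y+tv)$ when $t>0$ is small. This contradicts (4.1). Hence $y\notin M(T)$.

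Suppose now that $Y$ is Asplund. We may assume in addition that $\Psi$ is norm upper semicontinuous at $y$. Given $0<\varepsilon<\|p\|$, choose $r>0$ with $B(y,r)\subset U$ and $\Psi(B(y,r))\subset K:=\overline B(p,\varepsilon)$. Let $z\in B(y,r)$ and $z^*\in T(z)$. If $z^*\notin\mathbb R_+K$, the vector $v$ of Lemma 2.1 again contradicts (4.1), at the point $z+tv$ for small $t>0$. So $T(B(y,r))\subset\mathbb R_+K$, which gives $\operatorname{diam}\widehat T(B(y,r))\le4\varepsilon/\|p\|$. Hence $y\notin D(T)$. □

**Theorem 4.2.** *Assume (H). The set $\Sigma(T)$ is meagre in each of the following cases:*

*i) $T$ is quasimonotone and $Y$ is separable;*

*ii) $T$ is pseudomonotone;*

*iii) $T$ is semistrictly quasimonotone.*

*Proof.* Write $\Sigma=\Sigma(T)$. In case *i)*, $\Sigma$ is covered by the sets $Q(c)$ with $c$ in a countable dense set, and Proposition 4.1 applies.

For the other cases, let $x\in\Sigma$, $x^*\in\widehat T(x)$ and $H=\{y:\langle x^*,y-x\rangle>0\}$. Since $x\in\operatorname{cl}H$, it suffices by (F1) to prove that $\Sigma\cap H$ is meagre. In case *ii)* this is immediate, because $\Sigma\cap H\subset Q(x)$.

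In case *iii)*, $\Sigma\cap H$ is the union of the sets
$$\Sigma_k=\Big\{y\in\Sigma\cap H:\ \langle z^*,y-z\rangle>\tfrac1k\ \text{ for some }z\in\,\big]\tfrac{x+y}2,y\big[\text{ and }z^*\in\widehat T(z)\Big\}.$$
Consider a ball $B=B(b,r)\subset H\cap\operatorname{int}\operatorname{cl}\Sigma_k$ with $r<1/(2k)$. Let $u\in\Sigma\cap B$ and $u^*\in\widehat T(u)$. For $y\in\Sigma_k\cap B$, with associated $z$ and $z^*$, we have $\langle z^*,u-z\rangle>0$ and $\langle x^*,u-x\rangle>0$. By quasimonotonicity,
$$\langle u^*,u-w\rangle\ge0\tag{4.2}$$
for $w=x$ and for $w=z$, hence also for $w=\frac{x+y}2\in[x,z]$.

As $\Sigma_k$ is dense in $B$, (4.2) holds for all $w\in B(c,r/2)$, where $c=\frac{x+b}2$. Thus $\langle u^*,u-c\rangle\ge r/2$. So $\Sigma\cap B\subset Q(c)$, and $\Sigma\cap B$ is meagre. Such balls cover $\Sigma_k$ except for a nowhere dense set, so $\Sigma_k$ is meagre by (F1). □

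**Corollary 4.3.** *Let $Y$ be a Banach space. Suppose that $\mathfrak c<\aleph_\omega$, or that $Y$ is weakly compactly generated. Then the following assertions are equivalent:*

*i) $Y$ is separable;*

*ii) every quasimonotone map on $Y$ is generically single-directional;*

*iii) every maximal quasimonotone map with domain $Y$ is single-directional at some point.*

*Proof.* Separable spaces belong to Stegall's class, so *i)* $\Rightarrow$ *ii)* follows from Theorem 4.2. Baire's theorem gives *ii)* $\Rightarrow$ *iii)*. Lemma 2.3 and Theorem 3.1 give *iii)* $\Rightarrow$ *i)*. □

Veselý [19] proved that, in any Banach space, a monotone map that is nonempty-valued and norm-to-weak upper semicontinuous on an open set is generically single-valued there. Theorem 3.1 *iv)*, applied in a reflexive space, shows that this result has no quasimonotone counterpart either. Upper semicontinuity for the norm topology, on the other hand, is enough.

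**Proposition 4.4.** *Let $Y$ be any Banach space and let $T$ be quasimonotone. Suppose that for every $y\in M(T)$ and $\varepsilon>0$ there is $\delta>0$ with $T(B(y,\delta))\subset T(y)+\varepsilon B_{Y^*}$. Then $M(T)$ is meagre.*

*Proof.* For $k,j\in\mathbb N$, let $A_{k,j}$ be the set of points $y$ with the following two properties:

- $T(B(y,1/j))\subset T(y)+\frac1kB_{Y^*}$;
- for some $a,b\in T(y)$, the open cone $G=\{h:\langle a,h\rangle>0,\ \langle b,h\rangle<-\|h\|/k\}$ is nonempty.

By Lemma 2.1, these sets cover $M(T)$.

Let $y\in A_{k,j}$, and let $h\in G$ with $\|h\|<1/j$. If $y+h\in A_{k,j}$, the first property at $y+h$ gives $b'\in T(y+h)$ with $\|b'-b\|\le1/k$. Then $\langle b',h\rangle<0<\langle a,h\rangle$, contrary to quasimonotonicity. So $A_{k,j}$ misses the open set $y+(G\cap B(0,1/j))$, whose closure contains $y$. By (F1), $A_{k,j}$ is meagre. □

## 5. Generic single-directional property of the normal operator.

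The map of Theorem 3.1 is the normal operator of a nested family. We show that, under (H), every counterexample of this kind produces a covering chain of subspaces.

**Proposition 5.1.** *Assume (H). Let $T$ be the normal operator of a nested family $(C_y)$, and suppose that $\Sigma(T)$ is not meagre. Then*

*a) some subfamily of $(C_y)$ has no countable cofinal subfamily;*

*b) $Y$ is chained.*

*Proof.* Write $\Sigma=\Sigma(T)$. Let $x\in\Sigma$ be such that $C_x$ has an interior point $c$. Every $y\in\Sigma\setminus C_x$ satisfies $C_x\subset C_y$, and therefore belongs to $Q(c)$. By Proposition 4.1, $\Sigma\setminus C_x$ is meagre. Moreover $x\in\operatorname{cl}(Y\setminus C_x)$, since $N(C_x,x)\ne\{0\}$. By (F1), such points $x$ form a meagre set. Consequently
$$E=\{y\in\Sigma:\operatorname{int}C_y=\emptyset\}$$
is not meagre.

The family $\mathcal C=\{C_y:y\in E\}$ consists of nowhere dense sets, and its union $W$ contains $E$. So $\mathcal C$ has no countable cofinal subfamily, which proves *a)*. It follows that each countable subset of $W$ lies in a member of $\mathcal C$. In particular, $W$ is closed.

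Since $\operatorname{bd}W$ is nowhere dense, (F1) gives a point of $\operatorname{int}W$ in every neighbourhood of which $E$ is nonmeagre. After a translation, we may assume that $B(0,2r)\subset W$ and that $E\cap B(0,r)$ is nonmeagre.

For $C\in\mathcal C$, let $Y_C$ be the closed span of $C\cap(-C)$. These subspaces form a chain. They cover $Y$, because $v$ and $-v$ lie in a common member of $\mathcal C$ whenever $\|v\|<2r$. It remains to show that each $Y_C$ is proper.

We claim that the sets
$$E_k=\{y\in E\cap B(0,r):\operatorname{dist}(2y,C_y)>1/k\}$$
are meagre. Given $y_0\in E_k$, choose $C'\in\mathcal C$ containing $2y_0$. If $y\in E_k\cap B(y_0,\frac1{2k})$, then $2y_0\notin C_y$. Hence $C_y\subset C'$, and so $y\in C'$. As $C'$ is nowhere dense, the claim follows from (F1).

Now fix $C\in\mathcal C$, and choose $y\in E\cap B(0,r)$ outside $C\cup\bigcup_kE_k$. Then $C\subset C_y$ and $2y\in C_y$. By convexity, $y\pm v/2\in C_y$ for every $v\in C\cap(-C)$. Thus the nonzero cone $N(C_y,y)$ annihilates $Y_C$, and $Y_C\ne Y$. □

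Together with Theorem 3.1, this gives an exact criterion that needs no cardinal assumption.

**Corollary 5.2.** *For a space $Y$ in Stegall's class, the following assertions are equivalent:*

*i) $Y$ is chained;*

*ii) the normal operator of some nested family is nowhere single-directional;*

*iii) the normal operator of some nested family is not generically single-directional.*

Let now $g:Y\to\mathbb R\cup\{+\infty\}$ be quasiconvex and $y\in\operatorname{dom}g$. If $y$ is not a minimizer, put $\rho_y=\operatorname{dist}(y,\{g<g(y)\})$ and
$$S_g^a(y)=\big\{u:g(u)\le g(y),\ \operatorname{dist}(u,\{g<g(y)\})\le\rho_y\big\}.$$
If $y$ is a minimizer, put $\rho_y=0$ and $S^a_g(y)=\operatorname{argmin}g$. The adjusted normal operator of [5] is $N_g^a(y)=N(S_g^a(y),y)$. Section 4 of [4] locates points where it is not single-directional. Such points are always exceptional, even without semicontinuity of $g$.

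**Corollary 5.3.** *Assume (H). For every quasiconvex $g:Y\to\mathbb R\cup\{+\infty\}$, the set $\Sigma(N_g^a)$ is meagre.*

*Proof.* The set $C_y=\operatorname{cl}S_g^a(y)$ is determined by the pair $(g(y),\rho_y)$, and it is nondecreasing in this pair for the lexicographic order of $\mathbb R^2$. So $(C_y)_{y\in\operatorname{dom}g}$ is a nested family with normal operator $N^a_g$. Every subset of the lexicographic plane has a countable cofinal subset. Hence conclusion *a)* of Proposition 5.1 cannot hold. □

**Remark 5.4.** We do not know whether every nonseparable Banach space is chained, without assumptions on $\mathfrak c$. By Lemma 2.3, an exception would have a density of countable cofinality strictly between $\aleph_0$ and $\mathfrak c$. These are the only densities for which the equivalence in Corollary 4.3 is left undecided.

## 6. Links with the openness of solution maps.

Let $X$ be a Banach space and $f:X\times Y\to Y^*$. As in [4], consider the solution map
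$$R(x)=\{y\in Y:0\in f(x,y)+T(y)\}.$$
We say that $R$ is *open at* $(\bar x,\bar y)\in\operatorname{Gr}R$ if $R(U)$ is a neighbourhood of $\bar y$ for every neighbourhood $U$ of $\bar x$. This is weaker than metric regularity around $(\bar x,\bar y)$. We call $f$ *ample at* $(\bar x,\bar y)$ if it is strictly differentiable there and $\nabla_xf(\bar x,\bar y)$ is surjective.

The following theorem shows how far the nonregularity results of [4] can be strengthened.

**Theorem 6.1.** *i) Let $Y$ be chained and let $T$ be the map of Theorem 3.1. For every $X$ and every continuous $f$, the map $R$ is open at no point $(\bar x,\bar y)\in\operatorname{Gr}R$ with $f(\bar x,\bar y)\neq0$.*

*ii) Let $Y$ be Asplund. Let $T$ be either $N_g^a$ with $g$ quasiconvex, or a map covered by Theorem 4.2 whose values are stable under multiplication by positive scalars. Let $\Omega$ be an open set on which $\widehat T$ has nonempty values. Then there is a residual set $G\subset\Omega$, independent of $X$ and $f$, such that $R$ is open at every $(\bar x,\bar y)\in\operatorname{Gr}R$ with $\bar y\in G$ at which $f$ is ample and nonzero.*

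Part *i)* is not vacuous at any $\bar y$: take $X=Y^*$, $f(x,y)=-x$ and $\bar x\in T(\bar y)\setminus\{0\}$. Part *ii)* includes the solution map $R^a$ of the quasivariational inequality in [4, §5.2]. Both parts follow from the next result.

**Proposition 6.2.** *Let $T$ be quasimonotone, $(\bar x,\bar y)\in\operatorname{Gr}R$ and $p=-f(\bar x,\bar y)\neq0$.*

*a) If $f$ is continuous at $(\bar x,\bar y)$ and $R$ is open there, then $T$ is single-directional at $\bar y$.*

*b) Suppose that the values of $T$ are stable under multiplication by positive scalars, that $\widehat T$ has nonempty values near $\bar y$, and that $\bar y\notin D(T)$. If $f$ is ample at $(\bar x,\bar y)$, then $R$ is open there.*

*Proof.* *a)* Suppose that $z^*\in T(\bar y)\setminus\mathbb R_+\{p\}$. Lemma 2.1 gives $v$ with $\langle z^*,v\rangle>0>\langle p,v\rangle$. Choose a neighbourhood $U\times V$ of $(\bar x,\bar y)$ on which $\langle-f,v\rangle<0$. By openness, $y=\bar y+tv$ lies in $R(U)\cap V$ for small $t>0$. So, for some $x\in U$, the element $y^*=-f(x,y)$ belongs to $T(y)$. Then $\langle y^*,y-\bar y\rangle<0<\langle z^*,y-\bar y\rangle$, contrary to quasimonotonicity.

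*b)* For $y$ near $\bar y$, choose $q(y)\in T(y)$ with $\|q(y)\|=\|p\|$. Since $p\in T(\bar y)$ and $\bar y\notin D(T)$, we have $q(y)\to p$ as $y\to\bar y$.

The map $F(x,y)=(f(x,y),y)$ is strictly differentiable at $(\bar x,\bar y)$, with surjective derivative. By the Lyusternik–Graves theorem [9], it sends neighbourhoods of $(\bar x,\bar y)$ onto neighbourhoods of $(-p,\bar y)$. Given a neighbourhood $U$ of $\bar x$, we therefore have $(-q(y),y)\in F(U\times Y)$ for all $y$ near $\bar y$. This means that $y\in R(U)$. □

*Proof of Theorem 6.1.* Part *i)* follows from Theorem 3.1 and Proposition 6.2 *a)*. For *ii)*, the set $G=\Omega\setminus D(T)$ is residual in $\Omega$ by Theorem 4.2 or Corollary 5.3, and Proposition 6.2 *b)* applies at its points. □
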